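# On hardness of approximating Schrödinger potentials: bridges and diffusion models are incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Schrödinger bridges mostly concern data on which diffusion models also succeed. We show that, if one-way permutations exist, neither method can replace the other. For every $\alpha>0$ we construct Gaussian mixtures in $\mathbb R^D$ whose log-density and scores at all noise levels are approximated almost exactly by ReLU networks of size $D^{1+\alpha}$. Yet no network of polynomial size, used as a Schrödinger log-potential, achieves Kullback–Leibler error $D^{1-\alpha}$. The drift of the bridge, the Brenier map and all nearly optimal transports from Gaussian noise also require superpolynomial size. For a second family of mixtures, the bridge has small networks and the scores do not. The results hold at every fixed time horizon, regardless of the amount of data and training. We also prove, with no cryptographic assumption, that turning a pretrained diffusion model into a bridge can take exponentially many calls to it.

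## 1 Introduction

Schrödinger bridges are often presented as a finite-time refinement of diffusion models (De Bortoli et al., 2021). Fix $b\ge0$, $\gamma>0$, $T>0$ and the reference process
$$dX^0_t=-bX^0_t\,dt+\sqrt\gamma\,dW_t .$$
Its transition density $\mathsf q_t(\cdot\,|\,x)$ is that of $\mathcal N(e^{-bt}x,v_tI_D)$, where $v_t=\gamma\int_0^te^{-2br}dr$. Write $\mathcal T_t[\nu](x)=\int\nu(y)\mathsf q_t(y|x)\,dy$.

The bridge $X^*$ from the standard Gaussian density $\mathsf p_0$ to a target $\mathsf p_T$ is the process with these marginals that is closest to the reference in relative entropy. Its endpoints have density
$$\pi^*(x,y)=\nu_0^*(x)\,\mathsf q_T(y|x)\,\nu_T^*(y),\tag{1}$$
and it is obtained by adding the drift $u^*(x,t)=\gamma\nabla\log\mathcal T_{T-t}[\nu_T^*](x)$ to the reference (Léonard, 2014). In practice a neural network represents either $u^*$ or the log-potential $\log\nu_T^*$. We ask when a small network can do so.

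**Related work.** Patarusau, Puchkin and Yakovlev (2026) study noisy data near a $d$-dimensional subspace. For large $bT$, they approximate $\log\nu_T^*$ by networks whose size is polylogarithmic in the accuracy and exponential in $d$. Their estimation rates are faster than those proved for diffusion models by M. Chen et al. (2023) and Yakovlev and Puchkin (2025). They point out that, without lower bounds, this does not establish an inherent advantage of bridges. Other upper bounds are due to Pooladian and Niles-Weed (2025) and Belomestny et al. (2026).

**Lower bounds in generative modelling.** The closest earlier work is Gupta et al. (2024). They store the output of a one-way function in a fine lattice pattern and show that posterior sampling can be hard for a prior with simple scores. We borrow this encoding. Their hardness comes from a measurement chosen by an adversary. A bridge involves no measurement, so here the transport itself must expose the hidden string.

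Obstructions for diffusion models appear in Ghio et al. (2024), Song (2024) and Montanari and Vu (2025). Taşkesen et al. (2023) prove #P-hardness of computing semi-discrete transport costs to exponential precision. We know of no earlier superpolynomial lower bound on networks for Schrödinger potentials, nor a separation between bridges and diffusion models.

**Contributions.**

- We construct targets with a simple density and simple scores whose potential, drift and Brenier map are hard to approximate (Theorem 3.3). The bound for the potential is in the loss of Patarusau et al. (2026), which involves only the terminal marginal.
- We construct targets with a simple bridge drift and hard scores (Theorem 3.4). Bridges therefore do have an inherent advantage on some data.
- We prove an unconditional exponential lower bound for converting a diffusion model into a bridge (Proposition 4.1).

**Notation.** We fix a noise level $\sigma\in(0,1)$. The letter $\xi$, with or without indices, denotes a standard Gaussian vector. $\mathrm{Ent}(Z)$ is the Shannon entropy of a discrete $Z$. The maximal correlation is
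$$\mathrm{MC}(Z)=\max\mathbb E\langle X,Z\rangle,$$
taken over couplings of $Z$ with a standard Gaussian $X$. It is additive over independent blocks, and its maximizers are the optimal couplings for the quadratic cost.

The integer $m$ is even and sufficiently large. A quantity is *negligible* if it is $O(e^{-cm})$. The constants $c,C>0$ and the polynomials $\mathrm{poly}(\cdot)$ may depend on $b,\gamma,T,\sigma$ and on the circuit size bound in Assumption 3.1.

**Paper structure.** Section 2 defines the losses and Section 3 states the results. Section 4 gives the unconditional bound and discusses limitations. Section 5 presents the three main lemmas. Proofs are in the appendix.

## 2 Problem setup

The *size* of a feedforward ReLU network is the sum of its depth, its maximal width (including the input layer), its number of nonzero weights, and $\log(2+B)$, where $B$ is the largest weight magnitude.

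A *neural log-potential* is a function $h(y)=\varphi(y)+y^\top My$, where $\varphi$ is a network and $\mathcal T_T[e^h]<\infty$. The entries of $M$ count as weights. This includes the class in Definition 3.5 of Patarusau et al. (2026). Such an $h$ defines a kernel, a terminal density and a loss:
$$\pi^h(y|x)=\frac{e^{h(y)}\mathsf q_T(y|x)}{\mathcal T_T[e^h](x)},\qquad \mathsf p_T^h(y)=\int\pi^h(y|x)\mathsf p_0(x)\,dx,\qquad \mathcal E_{\rm pot}(h)=\mathrm{KL}(\mathsf p_T,\mathsf p_T^h).$$

For the drift we use
$$\mathcal E_{\rm drift}(\varphi)=\int_0^T\mathbb E\|\varphi(X_t^*,t)-u^*(X_t^*,t)\|^2dt .$$
For a diffusion model, let $Y\sim\mathsf p_T$ and $\bar Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,\xi$, and let $\mathsf s_t$ be the score of $\bar Y_t$. We use
$$\mathcal E_{\rm score}(\varphi)=\int_0^\infty\mathbb E\|\varphi(\bar Y_t,t)-\mathsf s_t(\bar Y_t)\|^2dt .$$
Neither loss involves early stopping.

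> **Q1:** *If the log-density and the scores have small networks, must the Schrödinger potential and the drift have them too?*

> **Q2:** *Can the drift of the bridge have a small network when the scores do not?*

We use three standard facts (Léonard, 2014; Patarusau et al., 2026, Lemma 4.1). First, the bridge to a product of blocks is the product of the bridges to the blocks. Second, with $\varepsilon=e^{bT}v_T$ and $I$ the mutual information,
$$\pi^*\ \text{maximizes}\ \ \mathbb E\langle X,Y\rangle-\varepsilon I(X;Y)\ \ \text{over couplings of }\mathsf p_0\text{ and }\mathsf p_T.\tag{2}$$
Third, differentiation and integration by parts give
$$u^*(X^*_t,t)=c_t\big(\mathbb E[X^*_T|X^*_t]-e^{-b(T-t)}X^*_t\big)=\gamma e^{-b(T-t)}\,\mathbb E[\nabla\log\nu^*_T(X^*_T)\,|\,X^*_t],\tag{3}$$
where $c_t=\gamma e^{-b(T-t)}/v_{T-t}\le1/(T-t)$.

## 3 Main results

**Assumption 3.1.** *The maps $f_\ell$, $\ell\ge1$, are permutations of $\{0,1\}^\ell$ computed by Boolean circuits of size polynomial in $\ell$.*

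Let $\mathsf H(m)$ be the smallest ratio of size to success probability among circuits that invert $f_\ell$ at a uniform point, for $\ell\in\{m/2-1,m\}$. The family is *one-way* if $\mathsf H(m)$ grows faster than every polynomial. Such families exist under the RSA or discrete logarithm assumptions against circuits (Goldreich, Levin and Nisan, 2011). Our theorems bound network size in terms of $\mathsf H(m)$, and one-wayness enters only in Corollary 3.5.

For a bit $s$, let $\lambda_s^{a,w}$ be the distribution on $a(2\mathbb Z+s)\cap[-mw,mw]$ with weights proportional to $e^{-z^2/(2w^2)}$. It stores $s$ as a parity, at spacing $a$, under an envelope of width $w$. We use a fine and a coarse version:
$$\lambda_s^U:\ (a,w)=(m^7,m^8),\qquad\qquad \lambda_s^V:\ (a,w)=(m^9,m^{21}).$$

**Definition 3.2.** *Let $F:\{0,1\}^m\to\{0,1\}^n$ with $n\le m$, and let the seed $\zeta\in\{0,1\}^m$ be uniform unless stated otherwise. An $F$-block is a vector $(U,V)\in\mathbb R^{n+m}$ whose coordinates, given $\zeta$, are independent with*
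$$U_i\sim\lambda^U_{F(\zeta)_i},\qquad V_j\sim\lambda^V_{\zeta_j}.$$

Each of our targets is the law of $Y=Z+\sigma\xi$, where $Z$ consists of independent blocks. The vector $Z$ is centered and $\|Z\|_{\psi_2}\le Cm^{22}$. Thus the targets belong to the model of Patarusau et al. (2026) with $d=D$. They do not depend on $b,\gamma,T$.

Put $\ell=m/2-1$. For $x,r\in\{0,1\}^\ell$, let
$$G(x,r)=\big(f_\ell(x),\,r,\,\langle x,r\rangle\bmod2\big)\in\{0,1\}^{m-1}$$
be the generator of Goldreich and Levin (1989). For $z\in\{0,1\}^{m-1}$, set
$$F_\star(0,z)=z,\qquad F_\star(1,z)=G(z_1,\dots,z_{m-2}).$$

**Theorem 3.3.** *Grant Assumption 3.1 and let $K\ge1$. Let $Z$ consist of $K$ $F_\star$-blocks and $K$ $f_m$-blocks, so that $D=(4m-1)K$.*

*(a) There are networks $\varphi_1,\varphi_2$ of size $K\,\mathrm{poly}(m)$ with*
$$\mathcal E_{\rm score}(\varphi_1)\le Ke^{-cm},\qquad \mathrm{KL}\Big(\mathsf p_T,\ e^{\varphi_2}\big/\textstyle\int e^{\varphi_2}\Big)\le Ke^{-cm}.$$

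*In contrast, each of the following has size at least $\mathsf H(m)^c$:*

*(b) any neural log-potential with $\mathcal E_{\rm pot}(h)\le Km^{-45}$;*

*(c) any network with $\mathcal E_{\rm drift}(\varphi)\le K$;*

*(d) any network that maps $X\sim\mathsf p_0$, with additional independent Gaussian inputs if desired, to a vector $\widehat Y$ satisfying*
$$W_2^2(\mathrm{Law}(\widehat Y),\mathsf p_T)\le D\qquad\text{and}\qquad\mathbb E\langle X,\widehat Y\rangle\ge\mathrm{MC}(Y)-D.$$

Part (d) applies to every approximation of the Brenier map with squared $L^2(\mathsf p_0)$ error at most $D$. It does not depend on how the generator is parametrized or trained.

Parts (a) and (b) also clarify the role of a long horizon. In the limit $bT=\infty$, the potential is the target density divided by a Gaussian, so it is as simple as the density. At a fixed horizon, its complexity is not polynomially bounded in terms of the density and the scores together.

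Exchanging the contents of the two scales answers Q2.

**Theorem 3.4.** *Grant Assumption 3.1, and let $Z$ consist of $K\ge1$ $f_m^{-1}$-blocks, so that $D=2mK$.*

*(a) For every fixed $j$ and all large $m$, there is a network of size $Km^{C(j)}$ with $\mathcal E_{\rm drift}\le Km^{-j}$.*

*(b) Any network with $\mathcal E_{\rm score}\le K$ has size at least $\mathsf H(m)^c$.*

Taking $K$ to be a large fixed power of $m$ gives the separations.

**Corollary 3.5.** *Suppose one-way permutations exist, and fix $\alpha\in(0,1)$. There are two sequences of targets $Z+\sigma\xi$ in $\mathbb R^D$, with $D\to\infty$ and $\|Z\|_{\psi_2}\le D^\alpha$, such that the following holds for all fixed $b,\gamma,T$.*

1. *For the first sequence, the density and the scores have networks of size $D^{1+\alpha}$ and error $\exp(-D^{c(\alpha)})$. Achieving $\mathcal E_{\rm pot}\le D^{1-\alpha}$ or $\mathcal E_{\rm drift}\le D^{1-\alpha}$ requires superpolynomial size.*
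2. *For the second sequence, networks of polynomial size achieve $\mathcal E_{\rm drift}\le1/D$. Achieving $\mathcal E_{\rm score}\le D^{1-\alpha}$ requires superpolynomial size.*

If $\mathsf H(m)\ge\exp(m^{c})$, one can take $m$ to be a large power of $\log D$. The factors $D^{\pm\alpha}$ then become polylogarithmic, and the error in the first part of item 1 remains superpolynomially small.

These bounds concern representation. They apply to empirical risk minimization over any class of polynomial-size networks, whatever the sample size and the optimizer.

## 4 Extensions and future directions

One may try to obtain a bridge by fine-tuning a pretrained diffusion model. When the model is used as a black box, the lower bound needs no cryptography.

**Proposition 4.1.** *For a permutation $f$ of $\{0,1\}^m$, let the target in dimension $D=2m$ be a single noisy $f$-block. There are score oracles, one for each $f$, with $\mathcal E_{\rm score}\le e^{-cD}$ and the following property. Suppose an algorithm receives $X\sim\mathsf p_0$ and uses at most $N$ oracle calls and target samples in total. If, for every $f$, it returns $\widehat Y$ with $\mathrm{TV}(\mathrm{Law}(X,\widehat Y),\pi^*)\le1/4$, then $N\ge2^{D/2-1}-1$.*

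Our targets are artificial and strongly multimodal, and their sub-Gaussian norm grows slowly with $D$. We do not know whether the separations persist when all regularity constants are bounded, or whether general one-way functions suffice. We also do not comp are minimax sample complexities. The constructions show that a general upper bound for bridges must use some property of the data beyond the simplicity of its density and scores.

## 5 Proof insights

Noise and transport rank the two scales in opposite orders. Gaussian noise erases a parity once it exceeds the spacing $a$, as in the smoothing lemma of Micciancio and Regev (2007).

**Lemma 5.1.** *If $w,\tau\ge am$, then $\mathrm{TV}\big(\lambda_s^{a,w}*\mathcal N(0,\tau^2),\ \mathcal N(0,w^2+\tau^2)\big)\le e^{-m}$ for both values of $s$.*

A diffusion model therefore generates the coarse parities $\zeta$ first and then evaluates $F$.

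For transport, the price of changing a parity is about $a^2/w$. This is $m^6$ on the fine scale and $m^{-3}$ on the coarse one. The initial noise therefore dictates $F(\zeta)$, and the bridge has to invert $F$. The effect is related to the convergence of Brenier maps to triangular maps under anisotropic scaling (Carlier et al., 2010).

To make this precise, let $Q$ be the nondecreasing map from $\mathcal N(0,1)$ to $(\lambda_0^U+\lambda_1^U)/2$, applied coordinatewise.

**Lemma 5.2.** *Let $Z=(U,V)$ be an $F$-block whose seed has any distribution. Put $\mathsf M=n\,\mathbb E[\xi Q(\xi)]+m^{22}$, with $\xi$ scalar.*

*(i) If $F(\zeta)$ is uniform, then $\mathrm{MC}(Z)\ge\mathsf M-1$.*

*(ii) If each bit of $F(\zeta)$ has negligible bias, then every coupling with a standard Gaussian $X=(X_U,X_V)$ satisfies*
$$\mathbb E\langle X,Z\rangle\le\mathsf M+1-\tfrac18m^4\,\mathbb P\big(U\ne Q(X_U)\big)^2.$$

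The potential needs a different argument, because knowing $h$ does not let us sample from $\pi^h(\cdot|x)$. We use duality. A good potential certifies an upper bound on the maximal correlation, so it must detect any distribution that violates this bound.

**Lemma 5.3.** *Let $Z,Z'$ be finitely supported vectors in $\mathbb R^D$ of norm at most $R$. Put $Y=Z+\sigma\xi\sim\mathsf p_T$ and $Y'=Z'+\sigma\xi'$. Suppose that $\mathcal E_{\rm pot}(h)\le\Delta\le D$ and*
$$\mathrm{MC}(Z')-\mathrm{MC}(Z)\ge3R\sqrt\Delta+3D+\varepsilon\big(\mathrm{Ent}(Z)+6D\big).\tag{4}$$
*Let $g(y)=\|y\|^2/(2v_T)-h(y)$. Then clipping $g$ to a suitable interval of length $\mathrm{poly}(D,R,\mathrm{Ent}(Z))$ gives*
$$\mathbb E\,\mathrm{clip}(g(Y'))-\mathbb E\,\mathrm{clip}(g(Y))\ge1/2.$$

The map $F_\star$ is designed for this lemma. Its output is not uniform, but it becomes exactly uniform when the seed is replaced by a suitable pseudorandom one. That replacement increases the maximal correlation, so a good potential distinguishes the two seeds.

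## A Proofs of the results from Section 3

For a block vector $y=(y_U,y_V)$, let $\mathrm{lab}(y_U)$ and $\mathrm{lab}(y_V)$ be the parities of the integer vectors nearest to $y_U/m^7$ and $y_V/m^9$. Call $y$ *readable* if each coordinate is within $m$ of its lattice. The labels of a readable vector are unaffected by numerical errors of size $1$.

Each coordinate of a block is bounded by $m^{22}$ and takes at most $2m^{13}+1$ values. Hence a block has entropy at most $Cm\log m$.

### A.1 Proof of Theorem 3.3

**Step 1: the scores.** It suffices to treat one block, whose map $F$ has a circuit of polynomial size. Write $\bar Y_t=e^{-t}(Z+\tau\xi)$ with $\tau^2=\sigma^2+e^{2t}-1$. By Tweedie's formula,
$$\mathsf s_t(\bar Y_t)=-(e^t/\tau)\,\mathbb E[\xi\,|\,\bar Y_t],\qquad e^t/\tau\le1/\sigma .$$
We estimate this conditional mean, clipping all coordinates of the estimate to $[-m,m]$.

*Low noise: $\tau\le3m^8$.* Rounding the coarse part of $e^t\bar Y_t$ recovers $V$, and hence $\zeta$, outside a negligible event. After one evaluation of $F$, each coordinate of $\mathbb E[\xi\,|\,\bar Y_t,V]$ is an explicit ratio of sums with polynomially many terms. Substitute the rounded value for $V$. The resulting function of $\bar Y_t$ is negligibly close in $L^2$ to $\mathbb E[\xi\,|\,\bar Y_t,V]$. By Jensen's inequality, it is as close to $\mathbb E[\xi\,|\,\bar Y_t]$.

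*High noise: $\tau\ge2m^8$.* Write $\xi=(\xi_1+\xi_2)/\sqrt2$, so that $\mathbb E[\xi|\bar Y_t]=\sqrt2\,\mathbb E[\xi_2|\bar Y_t]$. Apply Lemma 5.1 conditionally on $\zeta$. Up to a negligible error in total variation, the fine part of $Z+\tau\xi_1/\sqrt2$ is an isotropic Gaussian independent of the coarse part. The coarse coordinates are independent, since $\zeta$ is uniform. Under this product law, the conditional mean of $\xi_2$ is given by explicit one-dimensional formulas. By Lemma D.2, they have negligible error under the true law.

For $t\le m$ and $\|y\|_\infty\le m^{23}$, both estimates can be evaluated with negligible error using $\mathrm{poly}(m)$ bits and operations. Leaving this cube has negligible probability. Tweedie's formula also gives
$$\|\mathsf s_t(y)+y\|\le Ce^{-t}(m^{23}+\|y\|).$$
Use Lemma D.1 to approximate $\mathsf s_t(y)+y$ on $t\le m+1$, with value zero for $t\in[m,m+1]$. Clip its output to $\pm\mathrm{poly}(m)\,\mathrm{ReLU}(m+1-t)$ and subtract $y$. Stacking over blocks gives $\varphi_1$.

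**Step 2: the density.** For one block, let $\hat z(y)$ be the lattice point nearest to $y$, and let $\phi_\sigma$ be the density of $\sigma\xi$. The function
$$h_0(y)=\max\big\{-m^4,\ \log\mathbb P(Z=\hat z(y))+\log\phi_\sigma(y-\hat z(y))\big\}$$
is $\mathrm{poly}(m)$-Lipschitz and computable with one evaluation of $F$. It satisfies $e^{h_0}\le\mathsf p_T+e^{-m^4}$. Outside a negligible event, $\hat z(Y)=Z$ and the second term attains the maximum. Thus $\mathbb E[\log\mathsf p_T(Y)-h_0(Y)]$ differs negligibly from $\mathrm{Ent}(Z|Y)$, which is negligible by Fano's inequality.

Lemma D.1 gives a network bounded by $m^4$ and within $e^{-m}$ of $h_0$ on the cube, outside a set whose volume and probability are at most $e^{-m^5}$. Subtract $e^{m^5}\sum_i\mathrm{ReLU}(|y_i|-m^{23})$ and call the result $\varphi$. Then $\int e^\varphi\le1+Ce^{-cm}$, and $\mathbb E|\varphi(Y)-h_0(Y)|$ is negligible. Summing over blocks proves (a).

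**Step 3: the potential.** The generator $G$ is injective, so its image $A$ is half of $\{0,1\}^{m-1}$. Define a seed $\zeta'=(s,z)$ as follows. The bit $s$ is fair. If $s=1$, then $z$ is uniform. If $s=0$, then $z$ is uniform on the complement of $A$. With this choice, $F_\star(\zeta')$ is exactly uniform.

For a uniform seed, $F_\star(\zeta)\in A$ with probability $3/4$, and each of its bits has bias at most $2^{-\ell}$. Since $\mathrm{lab}(Q(X_U))$ is uniform, every coupling has $\mathbb P(U\ne Q(X_U))\ge1/4$.

Let $Z'$ be obtained by using independent copies of $\zeta'$ in the $F_\star$-blocks. Lemma 5.2 gives
$$\mathrm{MC}(Z')-\mathrm{MC}(Z)\ge K(m^4/128-2).$$
Take $R^2=4Km^{45}$ and $\Delta=Km^{-45}$. The right side of (4) is at most $CKm\log m$, so Lemma 5.3 applies. After rescaling, it provides a $[0,1]$-valued test that distinguishes $Y$ from $Y'$ with advantage $D^{-C}$.

Replace the $K$ seeds one at a time. Some replacement accounts for at least a $1/K$ fraction of the advantage. The corresponding noisy block can be generated from its seed by drawing two values for each coordinate in advance, one per label, and then selecting among them.

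By averaging, fix these values, the other blocks and a threshold for the test. We may restrict the fixed values to magnitude $\mathrm{poly}(D)$. By Lemma D.1, we obtain a circuit of size $\mathrm{size}(h)^C$ that distinguishes $\zeta'$ from a uniform seed with advantage $D^{-C}$.

The two seeds have the same law when $s=1$. Hence the circuit distinguishes the uniform law on the cube from the uniform law on the complement of $A$. It has the same advantage against the uniform law on $A$.

The Goldreich–Levin theorem turns a distinguisher for $G$ of size $N$ and advantage $\delta$ into an inverter for $f_\ell$. Its size and inverse success probability are both $\mathrm{poly}(N,\ell,1/\delta)$. Since $\mathrm{size}(h)\ge D$, we conclude that $\mathsf H(m)\le\mathrm{size}(h)^C$. This proves (b).

**Step 4: nearly optimal couplings invert $f_m$.** Consider one $f_m$-block. By Lemma 5.2,
$$\mathbb E\langle X,Z\rangle\ge\mathrm{MC}(Z)-m^2\quad\Longrightarrow\quad\mathbb P(U\ne Q(X_U))\le3/m.\tag{5}$$
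Define
$$\mathcal G=\big\{(x,y):\ y\text{ is readable and }f_m(\mathrm{lab}(y_V))=\mathrm{lab}(Q(x_U))\big\}.$$
Suppose that a network of size $N$ maps $X$ and independent auxiliary inputs to $\widehat Y$, with $\mathbb P((X,\widehat Y)\in\mathcal G)\ge c$. Suppose the auxiliary inputs have second moments $\mathrm{poly}(N)$. We claim that $\mathsf H(m)\le N^C$.

For each $i$ and each bit $s$, draw $x_i^s$ from $\mathcal N(0,1)$ conditioned on $\mathrm{lab}(Q(x_i^s))=s$. Given a uniform challenge $z\in\{0,1\}^m$, put $(X_U)_i=x_i^{z_i}$ and draw $X_V$ independently. Then $X$ is standard Gaussian, and on $\mathcal G$ we have $\mathrm{lab}(\widehat Y_V)=f_m^{-1}(z)$. Fix all randomness other than $z$ by averaging, at values of magnitude $\mathrm{poly}(N)$. Lemma D.1 proves the claim.

Now take $\widehat Y$ as in (d). By gluing, couple it with $Y=Z+\sigma\xi$ so that $\mathbb E\|\widehat Y-Z\|^2\le4D$. Since $\mathrm{MC}(Y)\ge\mathrm{MC}(Z)$, the Cauchy–Schwarz inequality gives $\mathbb E\langle X,Z\rangle\ge\mathrm{MC}(Z)-3D$.

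Every block has a nonnegative correlation deficit. Hence, in some $f_m$-block, the deficit and the mean squared error sum to at most $7D/K\le28m$. By (5) and Markov's inequality, this block satisfies $\mathcal G$ with probability $1-O(1/m)$. This proves (d).

**Step 5: the drift.** Consider the bridge to one $f_m$-block. In (2), use as competitor an optimal coupling of $X$ and $Z$, with independent noise added to $Z$. Its mutual information is at most $\mathrm{Ent}(Z)$. Attach $Z$ to $(X,Y)\sim\pi^*$ through its conditional law given $Y$. Then
$$\mathbb E\langle X,Z\rangle\ge\mathrm{MC}(Z)-\varepsilon\,\mathrm{Ent}(Z)-\sigma\dim Z.\tag{6}$$
By (5), $\pi^*(\mathcal G)=1-O(1/m)$. Also, (1) gives
$$\nabla\log\nu_T^*(y)=\nabla\log\mathsf p_T(y)+y/v_T-\mathbb E[X_0^*\,|\,X_T^*=y]/\varepsilon,$$
and therefore, for any block,
$$\mathbb E\|\nabla\log\nu_T^*(X_T^*)\|^2\le\mathrm{poly}(m).\tag{7}$$

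If $\mathcal E_{\rm drift}(\varphi)\le K$, then the outputs of $\varphi$ in some $f_m$-block have integrated error at most $1$. Apply Lemma D.3 to this block, with the paths of the other blocks as auxiliary input. The simulated endpoints lie in $\mathcal G$ with probability at least $c$. Step 4 gives (c). ∎

### A.2 Proof of Theorem 3.4

Here the fine label $\eta=f_m^{-1}(\zeta)$ is uniform, and the coarse label is $f_m(\eta)$. For (a), it suffices to treat one block.

**Step 1: a surrogate bridge.** Let $\mathsf k^U(x|y)$ be the backward kernel of the one-dimensional bridge from $\mathcal N(0,1)$ to $\frac12(\lambda_0^U+\lambda_1^U)*\mathcal N(0,\sigma^2)$. Let $\mathsf k^V(\cdot|y)$ be the density of $\mathcal N(\rho y,\rho\varepsilon)$, where $\rho>0$ solves
$$\rho^2(m^{42}+\sigma^2)+\rho\varepsilon=1.$$
Each kernel is $e^{xy/\varepsilon-\psi(y)}$ times a function of $x$. The function $\psi$ is convex, being a log-Laplace transform, and even, by symmetry.

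Draw $Y\sim\mathsf p_T$ and apply these kernels coordinatewise to get $\widetilde X_0$. The joint law $\widetilde\pi$ has the form (1). Joining the endpoints by a reference bridge gives a Markov process $\widetilde X$.

The fine part of $\widetilde X_0$ is exactly standard Gaussian. A coarse coordinate equals $\rho(V_j+\tau\xi_j)$, where
$$\tau^2=\sigma^2+\varepsilon/\rho\ge\varepsilon m^{21}\ge m^{20}.$$
Apply Lemma 5.1 conditionally on $\eta$. It shows that $\widetilde X_0$ is negligibly close to $\mathsf p_0$ in total variation.

Given $\eta$ and $\widetilde X_t=x$, the coordinates of $Y$ are independent. A coordinate with label $s$ has density
$$A_s(\theta,\kappa)^{-1}\,e^{\theta y-\kappa y^2/2-\psi(y)}\,(\lambda_s*\phi_\sigma)(y),\qquad \theta=\frac{c_tx_i}{\gamma},\quad\kappa=\frac1{v_{T-t}}-\frac1{v_T}\ge0,\tag{8}$$
where $A_s$ is the normalizing constant. The posterior weight of $\eta$ is proportional to the product of these $2m$ constants.

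Write (8) as $e^{-\mathcal V}$. Since $y\psi'(y)\ge0$,
$$y\mathcal V'(y)\ge y^2/\sigma^2-(|\theta|+m^{22}/\sigma^2)|y|.$$
The identity $\mathbb E[y^3\mathcal V'(y)]=3\mathbb Ey^2$ now yields
$$(\mathbb Ey^4)^{1/4}\le C(m^{22}+|\theta|).\tag{9}$$

**Step 2: the surrogate is close to the bridge.** We use a gluing argument, as in Chiarini et al. (2024). Let $\bar\pi=\mathsf p_0(x)\widetilde\pi(y|x)$, which is negligibly close to $\widetilde\pi$. Its logarithm is $\langle x,y\rangle/\varepsilon$ plus integrable functions of $x$ and of $y$ separately. By (2), $\pi^*$ minimizes $\mathrm{KL}(\cdot,\bar\pi)$ among couplings of $\mathsf p_0$ and $\mathsf p_T$.

Choose $X\sim\mathsf p_0$ equal to $\widetilde X_0$ outside a negligible event and conditionally independent of $Y$ given $\widetilde X_0$. Use $(X,Y)$ as competitor. With $\mu(x)=\int y\,\widetilde\pi(y|x)\,dy$, convexity gives
$$\mathrm{KL}(\pi^*,\bar\pi)\le\mathbb E\,\mathrm{KL}\big(\widetilde\pi(\cdot|\widetilde X_0),\widetilde\pi(\cdot|X)\big)\le\varepsilon^{-1}\,\mathbb E\big\langle\widetilde X_0-X,\ \mu(\widetilde X_0)-\mu(X)\big\rangle .$$
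The last expression is the expected symmetrized divergence in an exponential family. It is negligible by (9) and the Cauchy–Schwarz inequality. By Pinsker's inequality, the laws of $X^*$ and $\widetilde X$ are negligibly close in total variation.

**Step 3: computing the drift.** By (3) and (7), returning zero on $[T-\delta,T]$ costs at most $m^{-j}/2$ for a suitable inverse polynomial $\delta$. For $t\le T-\delta$ we have $c_t\le1/\delta$. By (3) and Lemma D.2, it remains to compute $\mathbb E[Y|\widetilde X_t]$ to any prescribed inverse polynomial accuracy.

We may assume $\|x\|_\infty\le m^{23}$. By (9), the functions $\log A_s$ and the means of (8) are $\mathrm{poly}(m,1/\delta)$-Lipschitz in $(x_i,t)$. They depend on two variables, so tables of polynomial size store them to the required accuracy.

For a fine coordinate, the likelihood ratio of its label given $\widetilde X_{t,i}$ is $A_1/A_0$. The test based on the tabulated ratio errs with at most twice the Bayes probability. By the Markov property, this Bayes error is at most the one at time zero.

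To bound the latter, let $\beta=\mathbb P(U_i\ne Q(\widetilde X_{0,i}))$. Apply (6) to the one-dimensional bridge, together with inequality (10) below for $n=1$. This gives $m^5\beta^2/8\le C\log m$. Thus each test errs with probability at most $2\beta\le m^{-2}$, and the errors are independent.

For a fixed $k$, list all strings within Hamming distance $k$ of the test outcomes. There are at most $(m+1)^k$ of them. The list misses $\eta$ with probability at most
$$\binom m{k+1}m^{-2k-2}\le m^{-k-1}.$$
For each listed string, evaluate $f_m$ and compute its posterior weight and conditional mean from (8). Return the weighted average over the list.

The omitted posterior mass has expectation at most $m^{-k-1}$. By (9), the resulting squared error is at most $\mathrm{poly}(m,1/\delta)\,m^{-k-1}$, with a polynomial that does not depend on $k$. Choose $k$ large and apply Lemma D.1. This proves (a).

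**Step 4: hardness of the scores.** If $\mathcal E_{\rm score}(\varphi)\le K$, some block has error at most $1$. Choose $t_*$ with $\sigma^2+e^{2t_*}-1=m^{16}$. The reversed process $\bar Y_{t_*-t}$ has the form required in Lemma D.3, with $b=1$, $\gamma=2$ and $\nu=\mathsf p_T/\mathsf p_0$. Its additional drift is $2(\mathsf s_{t_*-t}(y)+y)$.

Outside a negligible event, its endpoints $(x,y)$ satisfy
$$y\text{ is readable},\qquad f_m(\mathrm{lab}(y_U))=\mathrm{lab}(e^{t_*}x_V).$$
By Lemma D.3, a network of size $\mathrm{size}(\varphi)^C$ achieves this event with probability at least $c$.

Given a uniform challenge $z$, generate the coarse part of $\bar Y_{t_*}$ with label $z$. Generate the fine part as an independent Gaussian. By Lemma 5.1, this changes the initial law negligibly. The fine label of the simulated endpoint then equals $f_m^{-1}(z)$ with probability at least $c/2$. Fixing the remaining randomness and applying Lemma D.1 proves (b). ∎

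## B Proof of Proposition 4.1

Take as oracle the estimate in Step 1 of Appendix A.1, before its conversion to a network, with value $-y$ for $t\ge m$. Its error bound is uniform in $f$. Each oracle call and each target sample needs at most one evaluation of $f$.

Steps 4 and 5 of Appendix A.1 give $\pi^*(\mathcal G)\ge3/4$ for every permutation. Hence $(X,\widehat Y)\in\mathcal G$ with probability at least $1/2$. The construction of $X$ in Step 4 therefore yields an algorithm that inverts every permutation at a uniform point, with probability at least $1/2$, using $N$ queries. For a uniformly random permutation, the success probability is at most $(N+1)2^{-m}$. ∎

## C Proofs of the results from Section 5

### C.1 Proof of Lemma 5.1

Let $\phi_r$ be the density of $\mathcal N(0,r^2)$. For $r\ge am/\sqrt2$, Poisson summation gives, uniformly in $x$,
$$2a\sum_{k\in\mathbb Z}\phi_r(x+2ak)=\sum_{k\in\mathbb Z}e^{-\pi^2r^2k^2/(2a^2)}e^{i\pi kx/a}=1+O(e^{-m^2}).$$
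Removing the truncation from $\lambda_s^{a,w}$ changes it by $O(e^{-m^2/4})$ in total variation. Its weights then become $2a\phi_w(z)(1+O(e^{-m^2}))$. With $r^{-2}=w^{-2}+\tau^{-2}$,
$$\phi_w(z)\,\phi_\tau(y-z)=\phi_{\sqrt{w^2+\tau^2}}(y)\ \phi_r(z-r^2y/\tau^2).$$
Summing over $z$ and using the first display proves the lemma. ∎

### C.2 Proof of Lemma 5.2

**Step 1: coarse coordinates.** Let $V\sim\lambda_s^V$, $w=m^{21}$ and $\tau=m^{10}$. By Lemma 5.1, the variable $(V+\tau\xi)/\sqrt{w^2+\tau^2}$ equals a standard Gaussian $X$ outside a negligible event. All fourth moments involved are polynomial in $m$. Hence, up to negligible errors, $\mathbb EV^2=w^2$ and
$$\mathbb E[XV]=\frac{w^2}{\sqrt{w^2+\tau^2}}\ge w-\frac1{2m}.$$
By the Cauchy–Schwarz inequality, no coupling has correlation exceeding $w$ by more than a negligible amount. Both statements hold for either value of $s$.

**Step 2: part (i).** Put $U=Q(X_U)$ and draw $\zeta$ from its conditional law given $F(\zeta)=\mathrm{lab}(U)$. Given $(X_U,\zeta)$, draw the pairs $((X_V)_j,V_j)$ independently from the couplings of Step 1.

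The conditional law of $X_V$ is always standard Gaussian, so $X$ is standard Gaussian. Since $F(\zeta)$ is uniform, $(U,V)$ has the required law. The correlation is at least $\mathsf M-1$.

**Step 3: part (ii).** Let $u_1<\dots<u_N$ be the values of $Q$. They have spacing $a=m^7$, and $N\le2m^2+1$. Let $\Theta=\{\theta_1<\dots<\theta_{N-1}\}$ be the jump points. Each atom has mass at least $e^{-m^2}$, so $|\theta_k|\le Cm$.

Define $\chi(u_1)=0$ and $\chi(u_{k+1})-\chi(u_k)=a\theta_k$. The sequence $xu_k-\chi(u_k)$ has increments $a(x-\theta_k)$. Therefore
$$xu-\chi(u)\le xQ(x)-\chi(Q(x))-a\,\mathrm{dist}(x,\Theta)\,\mathbb 1\{u\ne Q(x)\}.$$

Sum over the fine coordinates and take expectations. The terms with $\chi$ cancel up to a negligible error, because $|\chi|\le\mathrm{poly}(m)$ and each bit has negligible bias.

Put $\beta=\mathbb P(U\ne Q(X_U))$. The probability that some coordinate of $X_U$ lies within $\delta$ of $\Theta$ is at most $2nm^2\delta$. So the expected loss is at least $a\delta(\beta-2nm^2\delta)$. Choosing $\delta=\beta/(4nm^2)$ gives
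$$\mathbb E\langle X_U,U\rangle\le n\,\mathbb E[\xi Q(\xi)]-\frac{m^5\beta^2}{8n}+Ce^{-cm}.\tag{10}$$
Add the upper bound from Step 1 and use $n\le m$. ∎

### C.3 Proof of Lemma 5.3

**Step 1: running the model backwards.** Given $(Z,Y)$, draw $X$ from the density $\mathsf p_0(x)\pi^h(Y|x)/\mathsf p_T^h(Y)$. This kernel sends $\mathsf p_T^h$ to $\mathsf p_0$. By data processing, $\mathrm{KL}(\mathrm{Law}(X),\mathsf p_0)\le\Delta$.

The inequality $W_2^2(\cdot,\mathsf p_0)\le2\,\mathrm{KL}(\cdot,\mathsf p_0)$ of Talagrand (1996) provides a standard Gaussian $X^\circ$ with $\mathbb E\|X-X^\circ\|^2\le2\Delta$. In particular, $\mathbb E\|X\|^2\le9D$. Couple $Z'$ optimally with $X^\circ$, and take $\xi'$ independent of everything else. Then
$$\mathbb E\langle X,Y'-Y\rangle\ge\mathrm{MC}(Z')-\mathrm{MC}(Z)-3R\sqrt\Delta-3D.\tag{11}$$

**Step 2: a pointwise comparison.** Put
$$L=\log\frac{\phi_\sigma(Y-Z)}{\pi^h(Y|X)},\qquad L'=\log\frac{\pi^h(Y'|X)}{\phi_\sigma(Y'-Z')}.$$
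Up to a function of $x$, $\log\pi^h(y|x)$ equals $\langle x,y\rangle/\varepsilon-g(y)$. Hence
$$g(Y')-g(Y)=\frac{\langle X,Y'-Y\rangle}\varepsilon-L-L'+\frac{\|\xi'\|^2-\|\xi\|^2}2\ \ge\ \Xi,\tag{12}$$
where
$$\Xi=\langle X,Y'-Y\rangle/\varepsilon-L_+-L'_+-\|\xi\|^2/2.$$
Since $\mathbb Ee^{L'}=1$, we have $\mathbb EL'_+\le1$. Next, decompose
$$L=\log\frac{\phi_\sigma(Y-Z)}{\mathsf p_T(Y)}+\log\frac{\mathsf p_T(Y)}{\mathsf p_T^h(Y)}+\log\frac{\mathsf p_T^h(Y)}{\pi^h(Y|X)}.$$
On $\{Z=z\}$, the first term is at most $-\log\mathbb P(Z=z)$. The positive part of the second has mean at most $\Delta+1$. The exponential of the third has mean one. Thus $\mathbb EL_+\le\mathrm{Ent}(Z)+\Delta+2$. Together with (4) and (11), this gives $\mathbb E\,\Xi\ge1$.

**Step 3: clipping.** Let $P$ denote a polynomial in $D,R,\mathrm{Ent}(Z)$. The comparison (12) and the bound on $L'$ also hold when $Y'$ is replaced by an independent copy $Y''$ of $Y$. By symmetry,
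$$\mathbb E|g(Y)-g(Y'')|=2\,\mathbb E(g(Y)-g(Y''))_+\le P.$$
Hence $\mathbb E|g(Y)-g_0|\le P$ for a median $g_0$ of $g(Y)$. By Hölder's inequality,
$$\|\Xi_+\|_{L^{3/2}}\le\varepsilon^{-1}\|X\|_{L^2}\|Y'-Y\|_{L^6}\le P.$$
Clipping to $[g_0-\Lambda,g_0+\Lambda]$ is nondecreasing and 1-Lipschitz. So (12) implies
$$\mathrm{clip}(g(Y'))-\mathrm{clip}(g(Y))\ge\Xi-\Xi_+\,\mathbb 1\{|g(Y)-g_0|+\Xi_+>\Lambda\}.$$
The subtracted term has mean at most $P(2P/\Lambda)^{1/3}$. Take $\Lambda=16P^4$. ∎

## D Auxiliary results

The first lemma is the standard comparison of networks with circuits; see also Vardi et al. (2021).

**Lemma D.1.** *(i) A network of size $N$, on inputs of magnitude at most $2^q$, can be evaluated with error $2^{-q}$ by a circuit of size $\mathrm{poly}(N,q)$ that reads sufficiently many input digits.*

*(ii) Let a circuit of size $N$ map the grid of step $2^{-q}$ in $[-2^q,2^q]^n$ to fixed-point vectors with entries in $[-\Lambda,\Lambda]$, where $\Lambda\le2^q$. For any probability measure on this cube, there is a network of size $\mathrm{poly}(N,n,q)$ with outputs in $[-\Lambda,\Lambda]$ that has the following property. Outside a set of measure $2^{-q}$, it rounds each input coordinate to an adjacent grid point and returns the value of the circuit.*

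*Proof.* For (i), all intermediate values and all error amplification factors are at most $2^{\mathrm{poly}(N,q)}$.

For (ii), add a shift from $[0,2^{-q})$ to the inputs and extract binary digits successively with steep ReLU ramps. This is exact unless a shifted coordinate lies within $2^{-2q}/(2n)$ of the grid. For a uniform shift that event has probability at most $2^{-q}$, so some fixed shift works. Boolean gates and output clipping are represented exactly by ReLU units. ∎

**Lemma D.2.** *Consider two laws of $(A,B)$ at negligible total variation distance. Suppose that, under both, $\mathbb E\|A\|^4\le\mathrm{poly}(m)$, and $\|A\|\le\mathrm{poly}(m)$ outside a negligible event. If $\sup\|r\|\le\mathrm{poly}(m)$, then the two values of $\mathbb E\|r(B)-\mathbb E[A|B]\|^2$ differ negligibly.*

*Proof.* The quantity equals $\mathbb E\|A-r(B)\|^2-\inf_{r'}\mathbb E\|A-r'(B)\|^2$. Projecting $A$ onto a large ball of polynomial radius changes both terms negligibly. The infimum may then be restricted to functions with values in that ball, and all integrands are bounded by $\mathrm{poly}(m)$. ∎

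**Lemma D.3.** *Let $X$ be the reference process on $[0,T]$, $T\le m$, with additional drift $u=\gamma\nabla\log\mathcal T_{T-t}[\nu]$. Suppose $J=\mathbb E\|\nabla\log\nu(X_T)\|^2\le\mathrm{poly}(m)$. Let $\omega$ be a process independent of $X$, and let a network $\varphi$ of size $N$ satisfy*
$$\int_0^T\mathbb E\|\varphi(X_t,\omega_t,t)-u(X_t,t)\|^2dt\le4.$$
*Then a network of size $\mathrm{poly}(N,m)$ maps $X_0$, finitely many values of $\omega$ and fresh Gaussian inputs to a vector $\widehat X_T$ such that, for every measurable set $\mathcal A$,*
$$\mathbb P((X_0,X_T)\in\mathcal A)\ge1/2\quad\Longrightarrow\quad\mathbb P((X_0,\widehat X_T)\in\mathcal A)\ge c.$$

*Proof.* Take a grid of step $\delta$. By averaging over its offset, we may assume that the Riemann sum of the network error is at most $4$. On each grid interval, run the reference process with the additional drift frozen at the value of $\varphi$ at the left endpoint. Before the first grid point, use zero. Each transition is affine in the state, the network output and a Gaussian vector. Hence $\widehat X_T$ is computed by a network.

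As in (3), $u(X_t,t)=\gamma e^{-b(T-t)}M_t$ for a martingale $M$ with $\mathbb E\|M_T\|^2=J$. By orthogonality of increments, freezing the true drift in the same way has integrated squared error at most $C\gamma^2J(\delta+b^2T\delta^2)$. This is at most $1$ for an inverse polynomial $\delta$.

Girsanov's inequality bounds the relative entropy of the true path law with respect to the simulated one by $1/(2\gamma)$ times the integrated squared drift difference under the true law (see S. Chen et al., 2023). Apply it conditionally on $\omega$, then use data processing:
$$\mathrm{KL}\big(\mathrm{Law}(X_0,X_T),\mathrm{Law}(X_0,\widehat X_T)\big)\le5/\gamma.$$
If a set has probabilities $p\ge1/2$ and $\hat p$ under the two laws, then $p\log(1/\hat p)\le5/\gamma+\log2$. Thus $\hat p\ge e^{-10/\gamma}/4$. ∎
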